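# Sharp Memory Thresholds for Streaming Min-Max Hypergraph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming min-max hypergraph partitioning, each arriving item is a set of topics and must be placed at once on one of $k$ components. The aim is to minimize the load, which is the largest number of distinct topics on a component. Alistarh, Iglesias and Vojnovic studied this problem on hidden co-cluster inputs and asked how memory trades off against accuracy.

We determine this trade-off in a sparse regime. Suppose that the $m$ topics form at least $k$ and at most polynomially many clusters of size $r$, that $k$ is fixed or grows slowly with $r$, and that noise is limited as in their work. Suppose also that an item has $d\le r^{1/4}$ home topics on average, and that a topic occurs in $N$ home items on average, where $r^{\Omega(1)}\le N\le e^{(1-\Omega(1))d}$. Let
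$$s_0=m\log_2\frac{d}{d-\ln N}.$$
The best load attainable with $s$ bits is a staircase with sharp thresholds at $s_0,s_0/2,s_0/3,\dots$ It is $\Theta(m/k)$ above $s_0$. For each fixed $t\ge2$, it is $\Theta(m/k^{1/t})$ between $s_0/t$ and $s_0/(t-1)$. For fixed $k$ and $s=o(s_0)$, it is $(1-o(1))m$.

The lower bounds hold even without noise. All bounds concern algorithms that know the parameters, have free random bits, and may use unlimited time.

## 1 Introduction

A dispatcher that sends related requests to the same server has to remember something about where earlier requests went. When requests refer to a very large collection of objects, the size of this memory matters. We ask how much of it is needed.

**Problem Definition.** We use the model of Alistarh, Iglesias and Vojnovic [1]. The $m$ topics are divided into $\ell$ hidden clusters of size $r$. Each item picks a random home cluster. It contains each home topic with probability $p$, and each topic of a small noise set with probability $q$. Items are assigned irrevocably to $k$ components. Offline, the best load is of order $m/k$.

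The recovery theorem of [1] states that a greedy rule comes within a constant factor of this load when $\ell\ge k\log k$, $p\ge 2\log r/r$ and $q\le\log r/(rk)$. That paper describes the memory as linear in $k$. However, the rule consults the topic set of every component, and these sets take up to $km$ bits. The trade-off between memory and accuracy is left open there.

**Contribution.** We count memory in bits. Under the assumptions (1) below, we find the optimal load up to factors independent of $k$, and we locate the thresholds up to a factor $1\pm\eta$ for every fixed $\eta>0$.

For example, take $p=2\ln r/r$, and a stream in which each topic occurs in $r$ home items on average. Then $s_0=m$, and the result is as follows.

| Bits of memory per topic (a constant) | Optimal load |
|---|---|
| more than $1$ | $\Theta(m/k)$ |
| in $(1/2,\,1)$ | $\Theta(m/k^{1/2})$ |
| in $(1/3,\,1/2)$ | $\Theta(m/k^{1/3})$ |
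| in $(1/t,\,1/(t-1))$ | $\Theta(m/k^{1/t})$ |

So $1.01$ bits per topic give a constant-factor approximation, while $0.99$ bits force a factor of order $\sqrt k$. The first threshold does not depend on $k$. It does depend on the length of the stream.

The reason for the staircase is that an algorithm with little memory is sometimes unsure of an item's home. Below $s_0/(t-1)$ bits, it hesitates among $t$ clusters so often that some component must hold a constant fraction of all $t$. Covering a constant fraction of all $t$-tuples of clusters with $k$ components costs a load of order $m/k^{1/t}$.

The main difficulty is to prove this, with the exact threshold, when the memory may hold any function of the input.

## 2 Problem Definition and Basic Results

**Input.** The topics $[m]$ are partitioned into clusters $C_1,\dots,C_\ell$ of size $r$. Cluster $h$ has a noise set $Q_h\subseteq[m]\setminus C_h$ with $|Q_h|\le r/2$. There are $n$ independent items. An item has a uniform home $h\in[\ell]$. Independently, it contains each topic of $C_h$ with probability $p$ and each topic of $Q_h$ with probability $q$. In the *noiseless input*, the ordered partition is uniformly random and every $Q_h$ is empty.

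Put $d=pr$ and $N=nd/m$. We fix constants $A\ge1$ and $0<\beta<1$, let $r\to\infty$, and assume throughout that
$$2\le k\le e^{(\ln r)^{1/3}},\quad k\le\ell\le r^A,\quad d\le r^{1/4},\quad r^{1/A}\le N\le e^{\beta d},\quad q\le\frac p{2k}.\tag{1}$$
The last condition follows from the conditions on $p$ and $q$ in [1]. We write *w.h.p.* for "with probability tending to one".

**The Problem.** Let $S_j$ be the union of the items assigned to component $j$. The *load* is $\max_j|S_j|$.

An *$s$-bit algorithm* carries one of at most $2^s$ states from each item to the next. Its decision and its next state are arbitrary functions of its current state, the current item, the step number, the parameters, and a read-only random string independent of the input. It sees the sets $S_j$ only through its state.

Once the random string is fixed, the step $i$ and the state determine a *router* $f_i$, which maps subsets of $[m]$ to $[k]$.

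**Basic Results.** Assigning whole clusters to components gives load at most $\frac32r\lceil\ell/k\rceil\le3m/k$. With probability at least $1-me^{-N}$ every topic occurs, and then every assignment has load at least $m/k$. So the offline optimum is $\Theta(m/k)$ w.h.p.

Define
$$\sigma=\ln\frac d{d-\ln N},\qquad s_0=\frac{m\sigma}{\ln2},\qquad \bar\sigma=\ln\frac1{1-\beta}.$$
We will use the following consequences of (1):

- $\sigma\le\bar\sigma$, $\sigma=\Theta(\ln N/d)$, and $s_0=\Theta((m/d)\ln N)$.
- $\ln m$ and $\ln n$ are $O(\ln N)$, and hence $O(d)$.
- $k\ln r=N^{o(1)}$.
- Each of $k\ell$, $\ell\ln m$ and $\ln n$ is $o(s_0)$.

## 3 Streaming Algorithm and the Memory Thresholds

We first describe the algorithm that meets our lower bound. Fix an integer $t\ge1$ and put $g=\lfloor k^{1/t}\rfloor$. The algorithm gives each cluster a *label* in $[g]$, and it names $g^t$ of the components by the tuples in $[g]^t$. The parameters $a,\alpha,\theta,\gamma,T_1,T$ are chosen in Section B.1.

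The random string selects three independent samples $V,V',W$ of the topics, at rates $a/d$, $\sqrt{\ln r}/d$ and $\alpha$. It puts each topic of $W$ in a uniformly random one of $B=\lceil\ln r\rceil$ blocks $W_1,\dots,W_B$. For every label and block, it also supplies an independent infinite sequence of independent samples of that block at rate $\theta$.

A *classifier* maps an item to a label or abstains. A *round* with classifier $\chi$ reads $T$ items. In that round, a topic receives the label $\chi(R)$ of the first item $R$ that contains it and on which $\chi$ does not abstain. If there is no such item, the topic stays unlabelled. Only some of these labels are stored.

**Algorithm 1: List routing.**

1. Read $T_1$ items and place them round-robin. Whenever an item meets $V$ in exactly two topics, store that pair as an edge of a multigraph. Label $V$ so as to cut the fewest edges, using each label at most $3am/(dg)$ times. Discard the edges. Let $\chi_1(R)$ be the label of the topic in $R\cap V$ if there is exactly one, and let it abstain otherwise.
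2. Run one round with $\chi_1$, placing the items round-robin. Store the labels of $V'$. Let $\chi_2(R)$ be a most frequent label in $R\cap V'$, with ties broken by a fixed rule.
3. For $i=1,\dots,B$, run one round with $\chi_2$, placing $R$ on component $(\chi_2(R),\dots,\chi_2(R))$. Store the labels of $W_i$. For each label $j$, find the first sample in its sequence that contains all topics of $W_i$ labelled $j$. Keep only the index of this sample, and discard the labels of $W_i$. Let $F_j$ be the union of the $B$ samples chosen for $j$.
4. For every later item $R$, list the labels $j$ with $|(R\cap W)\setminus F_j|\le\gamma\ln N$. If between $1$ and $t$ labels are listed, use a component whose name contains all of them. Otherwise use any component.

### 3.1 The Threshold Theorem

**Theorem 1 (The Threshold Theorem).** *Assume (1), and fix an integer $t\ge1$ and $\eta\in(0,1)$. There are constants $c_1,c_2>0$, depending only on $A,\beta,t,\eta$, such that the following hold.*

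*(a) If $t\ge2$ and $s\le(1-\eta)s_0/(t-1)$, then every $s$-bit algorithm has load at least $c_1m/k^{1/t}$ on the noiseless input, w.h.p.*

*(b) There is an algorithm with at most $(1+\eta)s_0/t$ bits that, for every partition and all noise sets, has load at most $c_2m/k^{1/t}$ w.h.p.*

The constants do not depend on $k$, so the steps of the staircase separate as $k$ grows. With very little memory we also obtain the exact leading term.

**Theorem 2.** *Assume (1), with $k$ fixed and $s=o(s_0)$. Then every $s$-bit algorithm has load $(1-o(1))m$ on the noiseless input, w.h.p.*

**Remarks.** Theorem 2 covers memory of $O(k)$ words of $O(\log m)$ bits. With that much memory, nothing is asymptotically better than putting all items on one component.

The first threshold also governs accuracy. Say that a router *recovers* cluster $h$ on component $j$ if it sends a random item with home $h$ to $j$ with probability at least $1-1/N$.

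**Corollary 1.** *Assume (1), and fix $\eta\in(0,1)$. The following hold w.h.p., with constants depending only on $A,\beta,\eta$.*

*(a) On the noiseless input with $s\le(1-\eta)s_0$, at every step either $\Omega(\ell)$ clusters are not recovered, or $\Omega(\ell)$ clusters are recovered on the same component.*

*(b) With $(1+\eta)s_0$ bits, some algorithm ends with a router that recovers all but $O(\ell/k)$ clusters, with $O(\ell/k)$ of them on each component.*

Solving $s=s_0$ for $1/N$ shows that, in this sense, the critical error probability for $s$ bits is $\exp(-d(1-2^{-s/m}))$.

### 3.2 Proof Overview

Complete proofs are in the additional material below.

**Step 1: From Loads to Lists.** Give each cluster the list of components that hold a constant fraction of it. Few items can bring many new topics to their component. So at some step the router almost always sends an item to a component on the list of its home.

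**Step 2: From Memory to Product Distributions.** There are few routers, so this router works equally well for a large family of partitions. By solving an extremal problem, we find a measure on that family whose marginals barely change under conditioning, even on very rare events. This lets us replace each cluster by a product distribution. On average, these distributions carry only about $s/m$ bits of information per topic.

**Step 3: Overlap.** Distributions with so little information have a substantial $t$-wise overlap. If $t$ clusters overlap by more than the router's error, their lists intersect. Counting intersecting tuples gives Theorem 1(a).

**The Matching Algorithm.** Each $F_j$ is an approximate membership filter with false positive rate $\theta$. Together the filters take about $\alpha m\log_2(1/\theta)$ bits. An item passes $t$ given wrong filters with probability about $e^{-\alpha d(1-\theta^t)}$. Making this smaller than $1/N$ costs about $s_0/t$ bits.

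## 4 Related Work

The problem, the input model and the question about memory come from [1]. Taşyaran, Demireller, Kaya and Uçar [2] evaluate memory-limited variants of the greedy rule experimentally, including one based on a Bloom filter. The idea of using filters for this problem is theirs. We know of no earlier lower bound on the load in terms of memory.

The closest lower bound is due to Neumann and Miettinen [3]. In a dense bipartite block model, they give matching space bounds, linear in the total size of the clusters, for outputting all topic clusters. A partitioning algorithm does not have to know the clusters, so their bound does not apply here. Indeed, $s_0=o(m)$ whenever $\ln N=o(d)$.

Yun, Lelarge and Proutiere [4] give sublinear-memory algorithms for community detection in graphs. They form edges from observations that meet a sample in exactly two vertices, and they process the data in blocks against a stored reference. Algorithm 1 uses both devices. Stanton [5] proves lower bounds for streaming graph partitioning that arise from the arrival order.

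The cost of $\log_2(1/\theta)$ bits per key for approximate membership goes back to Carter et al. [6]. Guo and Li [7] give a rate-distortion generalization. These results concern queries about one key. A router answers a query about many keys at once, and need not answer any membership query. Naming servers by tuples is familiar from parallel joins [8].

The stability property in Lemma 3 is a form of entropic independence [9]. Passing to an almost-product measure at a small cost in entropy is the theme of pinning and decomposition results such as [10]. Choosing that measure by an extremal principle resembles the passage to a spread subfamily in [11]. We prove the version that we need.

## 5 Conclusion

Under (1), the constant-factor guarantee sought in [1] needs about $s_0$ bits, and this many suffice. Below that point the optimal load rises in steps.

Several questions remain. We do not determine the load exactly at a threshold, or for parameters outside (1), such as $N>e^d$. Algorithm 1 shows that the lower bounds are tight, but it uses exhaustive search and knows the parameters. It would be useful to reach the same thresholds efficiently and without that knowledge.

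---

# Additional Material

**Outline.** Section A proves the lower bounds. Section B analyzes Algorithm 1.

**Preliminaries.** Entropy $H$ and relative entropy $D$ use natural logarithms, and $U$ is the uniform distribution on $[m]$. We use Chernoff bounds, Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$, and the following two facts.

- *Hoeffding's bound* [12]. Let $0<\tau<\tau'<1$ and $\xi=D(\mathrm{Ber}(\tau')\,\|\,\mathrm{Ber}(\tau))$. A uniform $u$-subset of an $r$-set has at least $\tau'u$ elements in a given subset of size at most $\tau r$ with probability at most $e^{-\xi u}$.
- *The Efron–Stein inequality* [13]. Let $X$ be a function of independent variables, and let $X^{(i)}$ be its value after the $i$-th variable is resampled. Then $\operatorname{Var}X\le\frac12\sum_i\mathbb E(X-X^{(i)})^2$.

## A Complete Proof of the Lower Bounds

Throughout this section the input is noiseless and $s\le s_0$.

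### A.1 Step 1: From Loads to Lists

**Notation.** Let $J$ be the set of integers in $[(1-\beta)d/2,\,2d]$. For $u\in J$ we have $\sigma u=\Theta(\ln N)$. Hence $\sigma u\to\infty$, and $N^{o(1)}=e^{o(\sigma u)}$.

Let $\pi=\mathrm{Bin}(r,p)$ be the law of the size of an item. For a router $f$, an $r$-set $C$ and a *list* $L\subseteq[k]$, let $\mathrm{err}_u(f,C,L)$ be the probability that $f(R)\notin L$ when $R$ is a uniform $u$-subset of $C$.

**Lemma 1.** *If $e_u\ge0$ and $\sum_{u\in J}\pi_ue_u\le N^{-1+o(1)}$, then some $u\in J$ has $e_u\le N^{o(1)}e^{-\sigma u}$.*

*Proof.* Put $p'=e^{-\sigma}p=p-(\ln N)/r$ and $\pi'=\mathrm{Bin}(r,p')$. The mean of $\pi'$ lies in $[(1-\beta)d,d]$ and $d\to\infty$, so $\pi'(J)\to1$. Also
$$\frac{\pi_u}{\pi'_u}=e^{\sigma u}\Big(1+\frac{\ln N}{r(1-p)}\Big)^{-(r-u)}\ge e^{\sigma u}N^{-1/(1-p)}.$$
Since $p\to0$, this gives $\sum_{u\in J}\pi'_ue^{\sigma u}e_u\le N^{o(1)}$. The claim follows by averaging. ∎

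**Lemma 2.** *Fix $\tau,\tau',\xi$ as in Hoeffding's bound. W.h.p. there are a step $i$ and a size $u\in J$ with the following property. Take the sets $S_j$ just before step $i$, and put*
$$L_h=\{j:|S_j\cap C_h|>\tau r\}.$$
*Then all but $o(\ell)$ clusters satisfy $\mathrm{err}_u(f_i,C_h,L_h)\le N^{o(1)}e^{-\min(\sigma,\xi)u}$.*

*Proof.* Call an item $R$ *costly* if $|R|\in J$ and fewer than $\tau'|R|$ of its topics are already on its component. A costly item increases $\sum_j|S_j|$ by $\Omega(d)$, and this sum is at most $km$. So there are $O(km/d)=O(kn/N)$ costly items.

Let $w_i$ be the probability that item $i$ is costly, given the partition, the random string and the earlier items. Then $\mathbb E\sum_iw_i=O(kn/N)$. By Markov's inequality, w.h.p. some step has $w_i\le k\ln r/N$.

At that step, apply Lemma 1 to the conditional probabilities of being costly given the size. For some $u\in J$, an item of size $u$ is costly with probability at most $N^{o(1)}e^{-\sigma u}$.

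An item of size $u$ has a uniform home $h$ and is a uniform $u$-subset of $C_h$. If it is sent outside $L_h$ and is not costly, then it has at least $\tau'u$ topics in some $S_j$ with $j\notin L_h$. This has probability at most $ke^{-\xi u}$. So the average error over the clusters is at most $N^{o(1)}e^{-\sigma u}+ke^{-\xi u}$. At most $\ell/\ln r$ clusters have an error larger than $\ln r$ times this bound. ∎

### A.2 Step 2: From Memory to Product Distributions

For a measure $\nu$ on ordered partitions, put $P^\nu_h(x)=\nu(x\in C_h)/r$. This is the law of a uniform topic of $C_h$. Let $\zeta=1/\ln r$.

**Lemma 3 (A Stable Measure).** *Let $\mathcal A$ be a family of ordered partitions of $[m]$ into $\ell$ sets of size $r$, with $|\mathcal A|\ge\ell^me^{-\Delta}$. There is a probability measure $\nu$ on $\mathcal A$ such that:*

1. *$\displaystyle\frac1\ell\sum_hD(P_h^\nu\|U)\le\frac{\Delta}{(1-\zeta)m}$.*
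2. *For every $h$ and every event $E$ with $\nu(E)>0$, we have $\displaystyle D(P_h^{\nu|E}\|P_h^\nu)\le\frac{\ln(1/\nu(E))}{\zeta r}$.*

*Proof.* For a tuple $P=(P_1,\dots,P_\ell)$ of distributions on $[m]$, define
$$Z(P)=\sum_{(C_1,\dots,C_\ell)\in\mathcal A}\ \prod_h\prod_{x\in C_h}P_h(x)^\zeta.$$
By compactness we can choose $P$ to maximize $Z$. Comparison with $(U,\dots,U)$ gives $Z(P)\ge|\mathcal A|m^{-\zeta m}$. Let $\nu$ give each partition its share of the sum $Z(P)$.

Let $\nu'$ be any probability measure on the support of $\nu$, and write $P'=P^{\nu'}$. The definition of $\nu$ gives
$$D(\nu'\|\nu)=\ln Z(P)-H(\nu')-\zeta r\sum_{h,x}P'_h(x)\ln P_h(x).\tag{2}$$
The same identity holds for the measure defined by $Z(P')$, with $P'$ in place of $P$. Relative entropy is nonnegative, so
$$0\le\ln Z(P')-H(\nu')-\zeta r\sum_{h,x}P'_h(x)\ln P'_h(x).$$
Subtract this from (2) and use $Z(P)\ge Z(P')$ to get
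$$D(\nu'\|\nu)\ge\zeta r\sum_hD(P'_h\|P_h).$$
Taking $\nu'=\nu$ shows that $P^\nu=P$. Taking $\nu'=\nu|E$ then proves the second claim.

For the first claim, put $X=r\sum_hD(P_h\|U)=m\ln m-r\sum_hH(P_h)$. Equation (2) with $\nu'=\nu$ gives
$$H(\nu)+\zeta X=\ln Z(P)+\zeta m\ln m\ge\ln|\mathcal A|\ge m\ln\ell-\Delta.$$
A partition is determined by the cluster of each topic. By subadditivity of entropy,
$$H(\nu)\le-\sum_{x,h}rP_h(x)\ln\big(rP_h(x)\big)=m\ln\ell-X.$$
Hence $(1-\zeta)X\le\Delta$, which is the first claim. ∎

For distributions $P_1,\dots,P_\ell$ and a tuple $G\in[\ell]^t$, define the *overlap*
$$\mathrm{ov}_b(G)=\sum_{y\in[m]^b}\min_{h\in G}P_h^{\otimes b}(y).$$
We write $z_+=\max(z,0)$.

**Lemma 4.** *Fix $t$. Let $\nu$ be as in Lemma 3, and put $P_h=P^\nu_h$. Let $M_h$ be the law of a sequence obtained by drawing a partition from $\nu$ and then drawing topics of $C_h$ without replacement. There is $\delta=o(1)$, depending only on the parameters, such that for all $u\in J$, all integers $1\le b\le d$ and all $G\in[\ell]^t$,*
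$$\sum_{x\in[m]^u}\min_{h\in G}M_h(x)\ge(\mathrm{ov}_b(G)-\delta)_+^{\lceil u/b\rceil}.$$

*Proof.* For a sequence $x$ of any length, write $M_h(x)$ for the probability that the draws begin with $x$.

Suppose $|x|<3d$ and $M_h(x)>0$. Given these draws, the partition has law $\nu|E$, where $E$ is the event that $C_h$ contains the topics of $x$. Also $\nu(E)\ge M_h(x)$. The law of the next draw is within total variation distance $3d/r$ of $P_h^{\nu|E}$. By Lemma 3 and Pinsker's inequality, its distance from $P_h$ is at most
$$\frac{3d}r+\sqrt{\frac{\ln(1/M_h(x))}{2\zeta r}}.\tag{3}$$

Call $x$ *regular* if $M_h(x)\ge m^{-2|x|}$ for every $h\in G$. Let $x$ be regular with $|x|+b\le3d$, and let $h\in G$. Let $y$ consist of the next $i<b$ draws under $M_h(\cdot\mid x)$. The entropy of $y$ is at most $i\ln m$, so
$$\mathbb E\ln(1/M_h(xy))\le2|x|\ln m+i\ln m\le6d\ln m.$$
Couple the next $b$ draws, one at a time, with independent draws from $P_h$. By (3) and Jensen's inequality, their joint law is within total variation distance
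$$\delta_1=d\left(\frac{3d}r+\sqrt{\frac{3d\ln m}{\zeta r}}\right)$$
of $P_h^{\otimes b}$. Since $d\le r^{1/4}$, we have $\delta_1=o(1)$.

If $y\in[m]^b$ and $xy$ is not regular, then $\min_{h\in G}M_h(y\mid x)<m^{-2b}$. These values sum to at most $1/m$. With $\delta=t\delta_1+1/m$, we obtain
$$\sum_{y\in[m]^b:\ xy\text{ regular}}\ \min_{h\in G}M_h(y\mid x)\ge\mathrm{ov}_b(G)-\delta.$$
The empty sequence is regular, and $\min_hM_h(xy)\ge\min_hM_h(x)\cdot\min_hM_h(y\mid x)$. Iterating proves the stated bound for sequences of length $b\lceil u/b\rceil\le3d$. Truncating the sequences to length $u$ cannot decrease the sum of the minima. ∎

**Lemma 5.** *Fix $t$, an $s$-bit algorithm, and numbers $\varepsilon_u>0$ for $u\in J$. W.h.p. the following holds simultaneously for all steps $i$, all $u\in J$, and all lists $L_1,\dots,L_\ell$ that satisfy $\mathrm{err}_u(f_i,C_h,L_h)\le\varepsilon_u$ for every $h$. There are distributions $P_1,\dots,P_\ell$ with*
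$$\frac1\ell\sum_hD(P_h\|U)\le\Big(\frac s{s_0}+o(1)\Big)\sigma$$
*such that, for all integers $1\le b\le d$ and all $G\in[\ell]^t$,*
$$(\mathrm{ov}_b(G)-\delta)_+^{\lceil u/b\rceil}>t\varepsilon_u\quad\Longrightarrow\quad\bigcap_{h\in G}L_h\ne\emptyset.\tag{4}$$

*Proof.* Fix the random string. The algorithm then has at most $n2^s$ possible routers. Each choice of a router, a size and lists defines a family $\mathcal A$, consisting of the partitions that satisfy all the error bounds. There are at most $\Gamma=n2^s\cdot2d\cdot2^{k\ell}$ such families.

The number $\Pi$ of ordered partitions is the largest multinomial coefficient with $\ell$ parts, so $\Pi\ge\ell^m(m+1)^{-\ell}$. By a union bound, the hidden partition belongs to a family with fewer than $\Pi/(r\Gamma)$ members with probability at most $1/r$. Otherwise Lemma 3 applies to every family that contains it, with
$$\Delta=\ln(r\Gamma)+\ell\ln(m+1)=s\ln2+o(s_0).$$
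This gives the distributions $P_h$ and the bound on their relative entropy.

The measure $\nu$ is supported on $\mathcal A$. So under $M_h$, the router sends the set of the first $u$ draws outside $L_h$ with probability at most $\varepsilon_u$. If the lists of $G$ have no common element, every sequence is sent outside at least one of them. Then $\sum_{x\in[m]^u}\min_{h\in G}M_h(x)\le t\varepsilon_u$. Together with Lemma 4, this proves (4). ∎

### A.3 Step 3: Many Lists Intersect

**Lemma 6.** *If $\frac1\ell\sum_hD(P_h\|U)\le K/b$, then a uniform $G\in[\ell]^t$ satisfies*
$$\mathbb E\,\mathrm{ov}_b(G)\ge e^{-(t-1)(K+2)}(K+2)^{-t}.$$

*Proof.* Take $Y\sim U^{\otimes b}$ and an independent uniform $h$. Put $Z=P_h^{\otimes b}(Y)/U^{\otimes b}(Y)$. Then $\mathbb EZ=1$ and $\mathbb EZ\ln Z\le K$, so $\mathbb EZ(\ln Z)_+\le K+1$.

Let $z_0=e^{K+2}$. Then $\mathbb E[Z\mathbf 1_{Z>z_0}]\le(K+1)/(K+2)$, and hence
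$$\int_0^{z_0}\Pr[Z>z]\,dz=\mathbb E\min(Z,z_0)\ge\frac1{K+2}.$$
Two applications of Jensen's inequality give
$$\mathbb E\,\mathrm{ov}_b(G)=\int_0^\infty\mathbb E_Y\big[\Pr[Z>z\mid Y]^t\big]dz\ge\int_0^{z_0}\Pr[Z>z]^tdz\ge z_0^{1-t}(K+2)^{-t}.\qquad∎$$

**Lemma 7.** *Let $t\ge2$ and $s\le(1-\eta)s_0/(t-1)$. There is a constant $\omega>0$ such that w.h.p. the following holds for all steps $i$, all $u\in J$ and all lists. If $\mathrm{err}_u(f_i,C_h,L_h)\le e^{-(1-\eta/8)\sigma u}$ for every $h$, then at least an $\omega$ fraction of the tuples $G\in[\ell]^t$ have $\bigcap_{h\in G}L_h\ne\emptyset$.*

*Proof.* Put $\rho=(1-\eta/2)\sigma/(t-1)$. For large $r$, the distributions from Lemma 5 have average relative entropy at most $\rho$.

For a constant $K$, let $2\omega$ be the bound in Lemma 6. As $K\to\infty$, we have $\ln(2/\omega)=(t-1)K+O(\ln K)$. So we can fix $K\ge2\bar\sigma$ with
$$\ln(2/\omega)\le(1+\eta/4)(t-1)(K-\bar\sigma).$$
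Take $b=\lfloor K/\rho\rfloor$. Since $\rho\le\bar\sigma$, we have $b\ge(K-\bar\sigma)/\rho\ge1$. Since $\rho d\to\infty$, we have $b\le d$ for large $r$. Moreover $\ln(2/\omega)/b\le(1-\eta/4)\sigma$.

Overlaps lie in $[0,1]$, and their mean is at least $2\omega$. So at least an $\omega$ fraction of the tuples have overlap at least $\omega$. For these tuples and large $r$,
$$(\mathrm{ov}_b(G)-\delta)_+^{\lceil u/b\rceil}\ge(\omega/2)^{1+u/b}\ge\frac\omega2e^{-(1-\eta/4)\sigma u}>te^{-(1-\eta/8)\sigma u}.$$
Now apply (4). ∎

### A.4 Final Argument

*Proof of Theorem 1(a).* Apply Lemma 2 with $\tau'=1/2$ and a constant $\tau$ so small that $\xi\ge\bar\sigma$. Give the $o(\ell)$ exceptional clusters the list $[k]$. All errors are now at most $e^{-(1-\eta/8)\sigma u}$, so Lemma 7 applies.

For large $r$, at least an $\omega/2$ fraction of the tuples have intersecting lists and contain no exceptional cluster. Let $y_j\ell$ be the number of nonexceptional clusters whose list contains $j$. Then $\sum_jy_j^t\ge\omega/2$. So for some $j$,
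$$|S_j|\ge\tau y_jm\ge\tau\Big(\frac\omega{2k}\Big)^{1/t}m.\qquad∎$$

*Proof of Theorem 2.* Fix any $0<\tau<\tau'<1$ and apply Lemma 2. Give the exceptional clusters the list $[k]$. Since $\sigma\le\bar\sigma$, all errors are at most $\varepsilon_u=e^{-c\sigma u}$ for some constant $c>0$.

Apply Lemma 5 with $t=k$, and take $b=\lceil2/(c\sigma)\rceil$, which is at most $d$ for large $r$. The average of $D(P_h^{\otimes b}\|U^{\otimes b})$ is $b\cdot o(\sigma)=o(1)$. By the inequalities of Markov and Pinsker, all but $o(\ell)$ clusters are nonexceptional and have $\mathrm{TV}(P_h^{\otimes b},U^{\otimes b})\le1/(4k)$.

Any $k$-tuple of these clusters has overlap at least $3/4$. For large $r$,
$$2^{-\lceil u/b\rceil}\ge\tfrac12e^{-c\sigma u/2}>k\varepsilon_u.$$
So by (4), any $k$ of their lists intersect. It follows that all their lists share an element. Otherwise we could pick, for each $j\in[k]$, a list that omits $j$.

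Some component therefore holds at least $(\tau-o(1))m$ topics. This holds w.h.p. for every fixed $\tau<1$. ∎

*Proof of Corollary 1(a).* Assume the conclusion of Lemma 7 for $t=2$, and consider any step. Give a cluster recovered on $j$ the list $\{j\}$, and give the other clusters the list $[k]$. Let $e_u$ be the average of $\mathrm{err}_u$ over the clusters. Then $\sum_u\pi_ue_u\le1/N$.

By Lemma 1 and Markov's inequality, the hypothesis of Lemma 7 holds for some $u\in J$ after $o(\ell)$ more lists are replaced by $[k]$. Let $y_j\ell$ clusters now have the list $\{j\}$. If fewer than $\omega\ell/4$ clusters are not recovered, then $\sum_jy_j^2\ge\omega-\omega/2-o(1)\ge\omega/4$. Since $\sum_jy_j\le1$, some $y_j$ is at least $\omega/4$. ∎

## B Complete Proof of the Upper Bound

Fix the partition and the noise sets. Implied constants may depend on $A,\beta,t,\eta$.

### B.1 Parameters

The function $\psi(z)=-\ln(1-z)/z$, with $\psi(0)=1$, is continuous and increasing on $[0,1)$. Choose a constant $0<\kappa\le(1-\beta)/2$ such that
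$$(1+\kappa)\psi(z+\kappa)\le(1+\eta/2)\psi(z)\qquad\text{for all }z\in[0,\beta].$$
Now take $z=\ln N/d$, and set
$$w=\max\{(1+\kappa)z,\kappa\},\qquad\alpha=(1+\kappa)z/w,\qquad\theta=(1-w)^{1/t}.$$
Then $\alpha\le1$, $\kappa\le w\le z+\kappa\le(1+\beta)/2$, and $\sigma=z\psi(z)$. Consequently
$$\alpha d(1-\theta^t)=(1+\kappa)\ln N,\qquad\alpha\ln\frac1\theta\le\frac{(1+\eta/2)\sigma}t,\qquad\ln N\le\alpha d\le\frac{2\ln N}\kappa.\tag{5}$$
Next choose a constant $\gamma\in(0,1)$ such that
$$(1+\kappa/2)(1-\gamma)-t\gamma\ln(1/\gamma)\ge1+\kappa/4.\tag{6}$$
Then choose a constant $0<\varphi\le1/100$ such that
$$(1-9\varphi)(1+\kappa)\ge1+\kappa/2,\qquad\big(18e\varphi/(\kappa\gamma)\big)^\gamma\le e^{-2}.\tag{7}$$
A constant $0<a\le1/10$ is chosen last, in Lemma 8. Put
$$v=\frac{ar}d,\qquad T_1=\Big\lceil\frac{64m}{\varphi ad}\Big\rceil,\qquad T=\Big\lceil\frac{2m\ln(1/\varphi)}{ad}\Big\rceil.$$

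If $k<1/\varphi$, putting all items on one component proves Theorem 1(b) and Corollary 1(b). So assume $k\ge1/\varphi$. If Algorithm 1 would exceed its memory limit, it sends all remaining items to one component. We will see that this has probability $o(1)$.

### B.2 Step 1: Labelling the Clusters

Call a cluster *split* if no label is given to at least a $1-\varphi$ fraction of $V\cap C_h$. For any other cluster, let $\lambda(h)$ be that label.

Call a classifier *reliable for $h$* if it depends on only $o(r)$ of the topics of $C_h$ and, on an item with home $h$:

- it returns $\lambda(h)$ with probability at least $a/2$;
- it returns some other label with probability at most $2\varphi a$.

**Lemma 8.** *If $a$ is small enough, the following hold w.h.p. The edges of phase 1 fit in $s_0/(2t)$ bits. There are $O(\ell/k)$ split clusters. Each label equals $\lambda(h)$ for at most $4\ell/g$ clusters. The classifier $\chi_1$ is reliable for every cluster that is not split.*

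*Proof.* We have $v\ge ar^{3/4}$. By Chernoff bounds, w.h.p. $|V\cap C_h|=(1\pm o(1))v$ and $|V\cap Q_h|\le v$ for all $h$. An item then has on average $(1\pm o(1))a$ home topics in $V$, and at most $a/(2k)$ noise topics in $V$. The total is at most $1.1a$.

So an item yields an edge with probability at most $a^2$, and an edge between different clusters with probability at most $a^2/k$. W.h.p. there are at most $2a^2T_1$ edges, and at most $2a^2T_1/k=O(\ell v/k)$ of them join different clusters.

The edges take $O(a(m/d)\ln m)$ bits, with a constant that does not depend on $a$. Since $\ln m=O(\ln N)$, a small constant $a$ makes this at most $s_0/(2t)$.

Consider a bipartition of $V\cap C_h$ in which each side has at least a $\varphi$ fraction. An item yields an edge across it with probability at least
$$\frac1\ell\cdot\frac{\varphi v^2}2\,p^2(1-1.1a)\ge\frac{\varphi a^2}{4\ell}.$$
The expected number of such edges is at least $16v$. There are fewer than $8v$ with probability at most $e^{-2v}$. There are at most $\ell4^v$ bipartitions in total, so w.h.p. all of them have at least $8v$ crossing edges.

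The label classes of a split cluster can be grouped into such a bipartition. If some class has at least a $\varphi$ fraction, take it as one side. Otherwise add classes to one side until it first reaches that fraction. So each split cluster contributes at least $8v$ cut edges.

Giving whole clusters a common label, with at most $\lceil\ell/g\rceil\le2\ell/g$ clusters per label, respects the limit $3am/(dg)=3\ell v/g$. This labelling cuts $O(\ell v/k)$ edges, and the chosen labelling cuts no more. Hence $O(\ell/k)$ clusters are split. The same limit allows at most $4\ell/g$ clusters with a given $\lambda(h)$.

Finally, $\chi_1$ returns $\lambda(h)$ with probability at least $(1-\varphi-o(1))a(1-1.1a)\ge a/2$. It returns another label with probability at most $(1+o(1))\varphi a+a/(2k)\le2\varphi a$. It depends only on $V$, and $v=o(r)$. ∎

### B.3 Step 2: Labelling the Topics

Let $\mu_x$ be the number of noise sets that contain topic $x$. Call cluster $h$ *heavy* if $\sum_{x\in C_h}\mu_x>\varphi akr$. Since $\sum_x\mu_x\le m/2$, there are $O(\ell/k)$ heavy clusters.

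**Lemma 9.** *Suppose that $h$ is not heavy, and that a round uses a classifier, fixed beforehand, that is reliable for $h$. With probability $1-O(d/r)$, all but $7\varphi r$ topics of $C_h$ receive the label $\lambda(h)$.*

*Proof.* Take a topic $x\in C_h$ on which the classifier does not depend. Given the home of an item, the presence of $x$ is independent of the classifier's output. Therefore:

- an item contains $x$ and is classified as $\lambda(h)$ with probability at least $pa/(2\ell)=ad/(2m)$;
- an item contains $x$ and is given another label with probability at most $(2\varphi ap+\mu_xq)/\ell$.

The round has no item of the first kind with probability at most $\varphi$. An item of the second kind comes first with probability at most the ratio of the two bounds, which is at most $4\varphi+\mu_x/(ak)$.

Let $X$ count the topics of $C_h$ that do not receive $\lambda(h)$. Since $h$ is not heavy, $\mathbb EX\le6\varphi r+o(r)$.

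Replacing one item $R$ by $R'$ changes $X$ by at most $|R\cap C_h|+|R'\cap C_h|$. Given the home, $|R\cap C_h|$ is binomial with mean at most $d$. Its overall mean is $(d+q\sum_{x\in C_h}\mu_x)/\ell\le2d/\ell$. By the Efron–Stein inequality,
$$\operatorname{Var}X\le2T\,\mathbb E|R\cap C_h|^2\le\frac{4Td(1+d)}\ell=O(dr).$$
Chebyshev's inequality completes the proof. ∎

For the analysis, we *set aside* the split and heavy clusters. After each round, we also set aside the clusters for which the conclusion of Lemma 9 fails. The other clusters *remain*.

**The Second Classifier.** The labels defined by the round of phase 2 are independent of $V'$. Put $v'=r\sqrt{\ln r}/d$. By Chernoff bounds, w.h.p. every cluster remaining after phase 2 has the following properties:

- at least $(1-8\varphi)v'$ topics of $V'\cap C_h$ are labelled $\lambda(h)$, and at most $8\varphi v'$ are not;
- $|V'\cap Q_h|\le v'$.

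For an item with this home, the number of votes for $\lambda(h)$ has mean at least $0.9\sqrt{\ln r}$. The number of all other votes has mean at most $0.1\sqrt{\ln r}$. Hence
$$\Pr[\chi_2(R)\ne\lambda(h)]\le e^{-\Omega(\sqrt{\ln r})}.\tag{8}$$
Also $v'=o(r)$, because $d=\Omega(\ln r)$. So $\chi_2$ is reliable for these clusters, and Lemma 9 applies in phase 3.

The expected number of clusters set aside during the $B+1$ rounds is $O(\ell Bd/r)=o(\ell/k)$. So w.h.p. $O(\ell/k)$ clusters are set aside in all.

### B.4 Step 3: The Filters

**Lemma 10.** *W.h.p. the memory never exceeds $(1+\eta)s_0/t$ bits, and the following holds for every remaining cluster $h$. With probability at least $1-kN^{-1-\kappa/4}-N^{-2}$, a phase 4 item with home $h$ has a list that contains $\lambda(h)$ and has at most $t$ labels.*

*Proof.* The labels defined by the rounds of phase 3 are independent of $W$ and of its blocks. Call a topic of $W\cap C_h$ *correct* if it receives $\lambda(h)$ in the round of its block.

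By (5), $\alpha r\ge r^{3/4}$. By Chernoff bounds, w.h.p. every remaining cluster has at least $(1-8\varphi)\alpha r$ correct topics and at most $8\varphi\alpha r$ other topics in $W$. Also w.h.p.
$$|W\cap Q_h|\le\alpha r,\qquad|W|=(1+o(1))\alpha m,\qquad|W_i|\le2\alpha m/B$$
for all $h$ and $i$.

*Memory.* The index of the first sample containing a given set $X$ exceeds $\lceil m\theta^{-|X|}\rceil$ with probability at most $e^{-m}$. The $gB$ sets to be covered are disjoint subsets of $W$. So by (5), w.h.p. the indices and their lengths take at most
$$|W|\log_2(1/\theta)+O(gB\ln m)\le(1+\eta/2+o(1))s_0/t$$
bits. The labels of $V$, $V'$ and one block take
$$O\Big(\Big(\frac{m\sqrt{\ln r}}d+\frac{\alpha m}B\Big)\ln k\Big)=o(s_0)$$
bits, because $\ln k\le(\ln r)^{1/3}$ and $\alpha m=O(s_0)$. The edges of phase 1 are discarded before any index is stored. This proves the memory bound.

*Wrong labels.* The first sample of $W_i$ that contains $X$ consists of $X$ and an independent sample of $W_i\setminus X$ at rate $\theta$.

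Let $I$ be a set of $t$ labels different from $\lambda(h)$. Each correct topic of $C_h$ lies outside $\bigcap_{j\in I}F_j$ with probability $1-\theta^t\ge\kappa$, independently of the others. There are at most $\ell k$ pairs $(h,I)$. So w.h.p., for all of them, at least $(1-9\varphi)(1-\theta^t)\alpha r$ topics of $W\cap C_h$ lie outside this intersection.

Let $Y$ be the number of these topics in an item with home $h$. It is binomial, and by (5) and (7) its mean is at least $(1+\kappa/2)\ln N$. If all of $I$ is listed, then $Y\le t\gamma\ln N$. By Markov's inequality and (6), this has probability at most
$$\gamma^{-t\gamma\ln N}\,\mathbb E\gamma^Y\le N^{t\gamma\ln(1/\gamma)}e^{-(1-\gamma)\mathbb EY}\le N^{-1-\kappa/4}.$$
So at most $t-1$ wrong labels are listed, except with probability $kN^{-1-\kappa/4}$.

*The true label.* The size of $(R\cap W)\setminus F_{\lambda(h)}$ is a sum of independent indicators. Its mean is at most
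$$8\varphi\alpha d+\frac{\alpha d}{2k}\le\frac{18\varphi\ln N}\kappa.$$
By a Chernoff bound and (7), it exceeds $\gamma\ln N$ with probability at most $(18e\varphi/(\kappa\gamma))^{\gamma\ln N}\le N^{-2}$. ∎

### B.5 Final Argument

*Proof of Theorem 1(b).* Since $\ln n=O(d)$, w.h.p. every item has $O(d)$ topics. The topics on a component come from four sources.

1. *Phases 1 and 2.* Their $O(m/d)$ items are placed round-robin, so they contribute $O(m/k)$ topics.
2. *Clusters that were set aside.* All their items together use $O(\ell/k)\cdot\frac32r=O(m/k)$ topics.
3. *Later items of a remaining cluster $h$, placed on a component whose name omits $\lambda(h)$.* By (8) and Lemma 10, on the events established above their expected number is at most
$$BTe^{-\Omega(\sqrt{\ln r})}+n\big(kN^{-1-\kappa/4}+N^{-2}\big)=o\Big(\frac m{dk}\Big).$$
So w.h.p. they contribute $O(m/k)$ topics.
4. *All other items.* The name of the component has at most $t$ labels, and each label belongs to at most $4\ell/g$ clusters. These items contribute at most $6tm/g\le12tm/k^{1/t}$ topics.

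The total is $O(m/k^{1/t})$. ∎

*Proof of Corollary 1(b).* Take $t=1$. The first three phases read $O((m/d)\ln r)=o(n)$ items, so the algorithm reaches phase 4. For large $r$ we have $kN^{-1-\kappa/4}+N^{-2}\le1/N$. So by Lemma 10, every remaining cluster $h$ is recovered on component $\lambda(h)$. Each component has at most $4\ell/k$ remaining clusters, and $O(\ell/k)$ clusters were set aside. ∎
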